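\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof of Proximal Multiblock ADMM\\
via the Adjoint Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li and Yuan on the proximal
multiblock ADMM for nonconvex problems constrained by a discrete dynamical system.
The theorem says that, under explicit conditions on the parameters, the iterates are
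bounded, they accumulate only at KKT points, and the smallest of the first $k$
squared steps is $o(1/k)$. Instead of comparing the optimality conditions of
consecutive iterations, we compare the multipliers with the solution of the discrete
adjoint equation, which does not depend on the parameters of the algorithm. One
estimate then controls both the multipliers and their increments, and one inequality
gives both boundedness and the rate. No assumption is added and no constant is
worsened.
\end{abstract}

\section{Introduction}

In data assimilation and trajectory optimization, one looks for the orbit of a
dynamical system that has the least cost. After time is discretized, the problem reads
\begin{equation}\label{eq:problem}
    \min_x\ f(x):=\sum_{i=0}^n f_i(x_i)
    \qquad\text{s.t.}\quad r_i(x):=x_{i+1}-\varphi(x_i)=0,\quad i=0,\ldots,n-1.
\end{equation}
Here $x=(x_0,\ldots,x_n)$, and the maps $f_i:\mathbb{R}^d\to\mathbb{R}$ and
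$\varphi:\mathbb{R}^d\to\mathbb{R}^d$ are continuously differentiable. No convexity is
assumed. With multipliers $\lambda=(\lambda_0,\ldots,\lambda_{n-1})$ and penalties
$\rho_i>0$, the Lagrangian and the augmented Lagrangian are
\[
    L(x,\lambda)=f(x)+\sum_{i=0}^{n-1}\inner{\lambda_i,r_i(x)},\qquad
    L_\rho(x,\lambda)=L(x,\lambda)+\sum_{i=0}^{n-1}\frac{\rho_i}{2}\norm{r_i(x)}^2 .
\]
Given step sizes $\eta_i>0$, the proximal alternating direction method of multipliers
(ADMM) sweeps through the blocks and then updates the multipliers:
\begin{equation}\label{eq:admm}
\begin{cases}
    x_i^{k+1}\in\argmin\limits_{x_i}\Big\{L_\rho(x_{<i}^{k+1},x_i,x_{>i}^k,\lambda^k)
        +\frac{1}{2\eta_i}\norm{x_i-x_i^k}^2\Big\}, & i=0,\ldots,n,\\[2mm]
    \lambda_i^{k+1}=\lambda_i^k+\rho_i\,r_i(x^{k+1}), & i=0,\ldots,n-1.
\end{cases}
\end{equation}
Li and Yuan~\cite{liyuan} proved a convergence theorem for~\eqref{eq:admm} that needs
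only local smoothness and does not assume bounded iterates. Our purpose is to prove
their theorem more simply.

\subsection{Related work}

\textbf{Linear constraints.}
With three or more blocks, the plain ADMM can diverge even on convex
problems~\cite{chen}. The nonconvex analyses in~\cite{hong,wang} use the optimality
conditions of the subproblems to show that the primal descent outweighs the dual
ascent. Both~\cite{liyuan} and the present paper rest on this principle. The passage
from a summable sequence to an $o(1/k)$ bound is also standard, see~\cite{davis}.

\textbf{Nonlinear constraints.}
Xie and Wright~\cite{xie} confine the iterates of a proximal augmented Lagrangian
method to a level set of a quadratic penalty function, by induction. Li and
Yuan~\cite{liyuan} carry this over to~\eqref{eq:admm}. Theirs is the closest work and
the only earlier proof of the theorem that we know. We take from it the hypotheses,
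the recursion~\eqref{eq:opt} and the backward order of choosing the penalties. Chains
of nonlinear constraints also occur in ADMM for neural networks~\cite{zeng}. The
recent analysis of a linearized method in~\cite{liu}, like~\cite{liyuan}, subtracts
consecutive optimality conditions and uses a Lyapunov function with a memory term. For
a two-block nonsmooth ADMM, Lin et al.~\cite{lin} rule out an exit from a level set by
a cumulative estimate, as we do here.

\textbf{Multipliers as functions of the primal variable.}
The adjoint equation is the classical means of computing gradients
for~\eqref{eq:problem}, see~\cite{ledimet}. The idea of attaching a multiplier to every
primal point, feasible or not, goes back to Fletcher's exact penalty
function~\cite{fletcher}. We use the adjoint state as such a multiplier function, in
the analysis only.

\subsection{Contributions}

The proof in~\cite{liyuan} has four stages. A backward recursion bounds $\lambda^k$
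(Lemma~3.1 there). A second recursion bounds $\lambda^{k+1}-\lambda^k$ (Lemma~3.2).
An induction propagates three bounds, on $x^k$, on $\lambda^k$ and on a Lyapunov
function (Lemma~3.3). Finally, that function is bounded from below (Theorem~3.4). The
second stage is the heaviest, because it meets the product
\[
    \big(\nabla\varphi(x_i^{k+1})-\nabla\varphi(x_i^k)\big)^T\lambda_i^{k+1},
\]
and the bound on $\lambda_i^{k+1}$ involves the penalties and the steps of the later
blocks. The first recursion must therefore be substituted into the second, the
difference of Jacobians estimated in two ways, and the resulting double sums collected.

We avoid this product by comparing both $\lambda^k$ and $\lambda^{k+1}$ with the adjoint
state $p(x^k)$. The difference of Jacobians then multiplies $p(x^k)$, whose bound is
free of $\rho$, $\eta$ and $k$. Thus a single recursion (Lemma~\ref{lem:adjoint})
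replaces the first two stages, and it allows smaller constants. The last two stages are
replaced by the single inequality~\eqref{eq:main}, which shows at once that the next
iterate stays in the level set and that the squared steps are summable. No Lyapunov
function is needed, and no outside result is quoted.

\subsection{Organization}

Section~\ref{sec:pre} lists the assumptions and the immediate consequences
of~\eqref{eq:admm}. Section~\ref{sec:analysis} proves the theorem, compares it with
the statement in~\cite{liyuan}, and gives a variant. Section~\ref{sec:conclusion}
concludes.

\section{Preliminaries}\label{sec:pre}

Vectors carry the Euclidean norm, matrices carry the operator norm, and $\nabla\varphi$
is the Jacobian. We abbreviate
\[
    \Delta_i^k=x_i^k-x_i^{k-1},\qquad \ell_k=L_\rho(x^k,\lambda^k),\qquad
    \norm{\lambda}_*^2=\sum_{i=0}^{n-1}\frac{\norm{\lambda_i}^2}{\rho_i}.
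\]
The following two assumptions of~\cite{liyuan} are in force everywhere.

\begin{assumption}\label{asm:level}
For some $\rho_0^0,\ldots,\rho_{n-1}^0>0$, every level set
$S_\alpha=\{x: Q(x)\le\alpha\}$ of
\[
    Q(x)=f(x)+\sum_{i=0}^{n-1}\frac{\rho_i^0}{2}\norm{r_i(x)}^2
\]
is bounded.
\end{assumption}

Since $Q$ is continuous, the sets $S_\alpha$ are compact and $Q$ has a finite minimum.

\begin{assumption}\label{asm:smooth}
Each compact set $S$ admits positive constants $M_f,L_f,M_\varphi,L_\varphi$ such that,
for $x,y\in S$ and $0\le i\le n$,
\begin{align*}
    \norm{\nabla f_i(x_i)}&\le M_f, &
    \norm{\nabla f_i(x_i)-\nabla f_i(y_i)}&\le L_f\norm{x_i-y_i},\\
    \norm{\nabla\varphi(x_i)}&\le M_\varphi, &
    \norm{\nabla\varphi(x_i)-\nabla\varphi(y_i)}&\le L_\varphi\norm{x_i-y_i}.
\end{align*}
\end{assumption}

\begin{defn}
A KKT point of~\eqref{eq:problem} is a pair $(x,\lambda)$ with
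$\nabla_xL(x,\lambda)=0$ and $r_i(x)=0$ for all $i$.
\end{defn}

\begin{prop}\label{prop:basic}
Let $\rho_i\ge2\rho_i^0$ for all $i$. Then the subproblems in~\eqref{eq:admm} have
solutions, and for $k\ge0$,
\begin{align}
    \max\{Q(x^k),\,Q(x^{k+1})\}&\le \ell_k+\norm{\lambda^k}_*^2,\label{eq:level}\\
    \ell_{k+1}+\sum_{i=0}^n\frac{\norm{\Delta_i^{k+1}}^2}{2\eta_i}
        &\le \ell_k+\norm{\lambda^{k+1}-\lambda^k}_*^2.\label{eq:descent}
\end{align}
Moreover, for $k\ge1$ and $0\le i\le n$,
\begin{equation}\label{eq:opt}
    \lambda_{i-1}^k=\nabla\varphi(x_i^k)^T\big(\lambda_i^k-\rho_i\Delta_{i+1}^k\big)
        -\nabla f_i(x_i^k)-\frac{\Delta_i^k}{\eta_i},
\end{equation}
where $\lambda_{-1}^k$, $\lambda_n^k$ and $\rho_n\Delta_{n+1}^k$ stand for zero.
\end{prop}

\begin{proof}
As $\rho_i-\rho_i^0\ge\rho_i/2$, we have
\begin{equation}\label{eq:square}
    L_\rho(x,\lambda)+\norm{\lambda}_*^2-Q(x)
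    \ge\sum_{i=0}^{n-1}\frac{1}{\rho_i}\Big\|\lambda_i+\frac{\rho_i}{2}r_i(x)\Big\|^2\ge0.
\end{equation}
So $L_\rho(\cdot,\lambda)$ has compact level sets, and the minima exist. Testing each
subproblem with $x_i^k$ and adding over $i$ gives
$L_\rho(x^{k+1},\lambda^k)+\sum_i\norm{\Delta_i^{k+1}}^2/(2\eta_i)\le\ell_k$. Together
with~\eqref{eq:square}, this proves~\eqref{eq:level}. It also
proves~\eqref{eq:descent}, because the dual update raises $L_\rho$ by exactly
$\norm{\lambda^{k+1}-\lambda^k}_*^2$. Finally, \eqref{eq:opt} says that the gradient of
the subproblem defining $x_i^k$ vanishes, since
$\lambda_{i-1}^{k-1}+\rho_{i-1}r_{i-1}(x^k)=\lambda_{i-1}^k$ and
$\lambda_i^{k-1}+\rho_i(x_{i+1}^{k-1}-\varphi(x_i^k))=\lambda_i^k-\rho_i\Delta_{i+1}^k$.
\end{proof}

\section{Convergence analysis}\label{sec:analysis}

We assume $\rho_i\ge2\rho_i^0$ from now on. We work on a compact set $S$, with the
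constants of Assumption~\ref{asm:smooth}. In the theorem, $S$ will be a level set of $Q$.

\subsection{Main results}

If the steps $\Delta^k$ are deleted from~\eqref{eq:opt}, what remains is the adjoint
equation. For any $y=(y_0,\ldots,y_n)$, feasible or not, we therefore define the
\emph{adjoint state} $p(y)=(p_0(y),\ldots,p_{n-1}(y))$ by
\begin{equation}\label{eq:adjoint}
    p_n(y)=0,\qquad p_{i-1}(y)=\nabla\varphi(y_i)^Tp_i(y)-\nabla f_i(y_i),
    \quad i=n,\ldots,1.
\end{equation}
For $y\in S$ we have $\norm{p_{i-1}(y)}\le M_\varphi\norm{p_i(y)}+M_f$, and hence
\begin{equation}\label{eq:P}
    \norm{p_i(y)}\le P_i:=M_f\sum_{l=0}^{n-i-1}M_\varphi^l\qquad(P_n=0).
\end{equation}

\begin{lemma}\label{lem:adjoint}
Let $k\ge1$ and $x^k,y\in S$. Then, for $0\le i\le n-1$,
\begin{equation}\label{eq:track}
    \norm{\lambda_i^k-p_i(y)}\le\sum_{j=i}^{n-1}
    \Big(A_{j,i}\norm{x_{j+1}^k-y_{j+1}}+B_{j,i}\norm{\Delta_{j+1}^k}\Big),
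\end{equation}
where $A_{j,i}=M_\varphi^{j-i}(L_f+L_\varphi P_{j+1})$ and
$B_{j,i}=M_\varphi^{j-i}\big(\eta_{j+1}^{-1}+\rho_j\mathbf{1}_{j>i}\big)$.
\end{lemma}

\begin{proof}
Put $e_i=\lambda_i^k-p_i(y)$, so that $e_n=0$. For $1\le i\le n$, the difference
of~\eqref{eq:opt} and~\eqref{eq:adjoint} is
\[
    e_{i-1}=\nabla\varphi(x_i^k)^T(e_i-\rho_i\Delta_{i+1}^k)
    +\big(\nabla\varphi(x_i^k)-\nabla\varphi(y_i)\big)^Tp_i(y)
    -\big(\nabla f_i(x_i^k)-\nabla f_i(y_i)\big)-\frac{\Delta_i^k}{\eta_i}.
\]
By Assumption~\ref{asm:smooth} and~\eqref{eq:P},
\[
    \norm{e_{i-1}}\le M_\varphi\big(\norm{e_i}+\norm{\rho_i\Delta_{i+1}^k}\big)
    +(L_f+L_\varphi P_i)\norm{x_i^k-y_i}+\frac{\norm{\Delta_i^k}}{\eta_i}.
\]
Iterating this from $e_n=0$ gives~\eqref{eq:track}.
\end{proof}

Fix any numbers $C_{j,i}\ge A_{j,i}+B_{j,i}$. One may take equality. The choice made
in~\cite{liyuan} is
\begin{equation}\label{eq:LY}
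    C_{j,i}=A_{j,i}+M_\varphi^{j-i}
    \Big(\frac{2j-2i+1}{\eta_{j+1}}+(2j-2i-1)\rho_j\mathbf{1}_{j>i}\Big),
\end{equation}
which is admissible too. For $0\le i\le n$, set
\begin{equation}\label{eq:c}
    c_i=\frac{1}{4\eta_i}-\sum_{j=0}^{i-1}\frac{2(n-j)}{\rho_j}C_{i-1,j}^2,\qquad
    \tilde c_i=\frac{1}{4\eta_i}-\sum_{j=0}^{i-1}\frac{2(n-j)}{\rho_j}B_{i-1,j}^2,
\end{equation}
so that $c_i\le\tilde c_i\le1/(4\eta_i)$. Apply the lemma with $y=x^{k-1}$ and with
$y=x^k$. In each case, square~\eqref{eq:track} using the Cauchy--Schwarz inequality for
$n-i$ terms, multiply by $2/\rho_i$, and sum over $i$. Provided that the points
involved lie in $S$, we get for $k\ge1$
\begin{equation}\label{eq:two}
\begin{aligned}
    2\norm{\lambda^k-p(x^{k-1})}_*^2
        &\le\sum_{i=0}^n\Big(\frac{1}{4\eta_i}-c_i\Big)\norm{\Delta_i^k}^2,\\
    2\norm{\lambda^k-p(x^k)}_*^2
        &\le\sum_{i=0}^n\Big(\frac{1}{4\eta_i}-\tilde c_i\Big)\norm{\Delta_i^k}^2.
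\end{aligned}
\end{equation}
Thus $\lambda^{k+1}$ and $\lambda^k$ are both close to $p(x^k)$. Since
$\norm{u-v}_*^2\le2\norm{u}_*^2+2\norm{v}_*^2$, for $k\ge1$ and $x^k,x^{k+1}\in S$ we have
\begin{equation}\label{eq:increment}
    \norm{\lambda^{k+1}-\lambda^k}_*^2\le\sum_{i=0}^n\Big[
    \Big(\frac{1}{4\eta_i}-c_i\Big)\norm{\Delta_i^{k+1}}^2
    +\Big(\frac{1}{4\eta_i}-\tilde c_i\Big)\norm{\Delta_i^k}^2\Big].
\end{equation}

\begin{theorem}[Li and Yuan~\cite{liyuan}]\label{thm:main}
Let Assumptions~\ref{asm:level} and~\ref{asm:smooth} hold, and let
$\norm{r_i(x^0)}^2\le M/\rho_i$ for some $M>0$ and all $i$. Take $S=S_{\bar\alpha}$, where
\begin{equation}\label{eq:alpha}
    \bar\alpha=f(x^0)+\sum_{i=0}^{n-1}\frac{5\norm{\lambda_i^0}^2}{4\rho_i^0}+n(M+3),
\end{equation}
and put $D_i=\max_{x,y\in S}\norm{x_i-y_i}$ and
$R_i=P_i+\sum_{j=i}^{n-1}B_{j,i}D_{j+1}$. Suppose that
\begin{equation}\label{eq:param}
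    c_i>0\quad(1\le i\le n),\qquad
    \rho_i>\max\{2\rho_i^0,\,R_i^2\}\quad(0\le i\le n-1).
\end{equation}
Then the iterates of~\eqref{eq:admm} have the following properties.
\begin{enumerate}
\item[(a)] $x^k\in S$ for $k\ge0$, and $\norm{\lambda_i^k}\le R_i$ for $k\ge1$.
\item[(b)] The sequences $\norm{x^{k+1}-x^k}$ and $\norm{\lambda^{k+1}-\lambda^k}$ are
square summable, and so tend to zero. Every accumulation point of $(x^k,\lambda^k)$ is
a KKT point.
\item[(c)] As $k\to\infty$,
\[
    \min_{1\le j\le k}\sum_{i=0}^n(c_i+\tilde c_i)\norm{x_i^{j+1}-x_i^j}^2=o(1/k).
\]
Along some subsequence, $(x^k,\lambda^k)$ converges and $k\norm{x^{k+1}-x^k}^2\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $a_k=\sum_{i=0}^n(c_i+\tilde c_i)\norm{\Delta_i^k}^2$. All its weights are
positive, as $c_0=1/(4\eta_0)$. By Young's inequality,
$\ell_0\le f(x^0)+\frac12\norm{\lambda^0}_*^2+nM$. Since $\rho_i>2\rho_i^0$, this gives
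\begin{equation}\label{eq:start}
    \ell_0+2\norm{\lambda^0}_*^2+3n\le\bar\alpha .
\end{equation}
In particular, $x^0,x^1\in S$ by~\eqref{eq:level}.

Suppose that $x^0,\ldots,x^N\in S$ for some $N\ge1$. For $1\le k\le N$, the
bound~\eqref{eq:P} and Lemma~\ref{lem:adjoint} with $y=x^k$ give
$\norm{\lambda_i^k}\le R_i$, so $\norm{\lambda^k}_*^2\le n$ by~\eqref{eq:param}. The
coefficients in~\eqref{eq:increment} are nonnegative, and therefore
\[
    \sum_{k=1}^{N-1}\norm{\lambda^{k+1}-\lambda^k}_*^2
    \le\sum_{k=1}^N\Big(\sum_{i=0}^n\frac{\norm{\Delta_i^k}^2}{2\eta_i}-a_k\Big).
\]
Hence the sum of~\eqref{eq:descent} over $k=0,\ldots,N-1$ yields
$\ell_N+\sum_{k=1}^Na_k\le\ell_0+\norm{\lambda^1-\lambda^0}_*^2$. Now~\eqref{eq:level}
and~\eqref{eq:start} give
\begin{equation}\label{eq:main}
    Q(x^{N+1})+\sum_{k=1}^Na_k
    \le\ell_0+\norm{\lambda^1-\lambda^0}_*^2+\norm{\lambda^N}_*^2
    \le\ell_0+2\norm{\lambda^0}_*^2+3n\le\bar\alpha .
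\end{equation}
So $x^{N+1}\in S$, and (a) follows by induction.

Inequality~\eqref{eq:main} now holds for every $N$, so
$\sum_{k\ge1}a_k\le\bar\alpha-\min Q<\infty$. Thus the primal steps are square summable,
and by~\eqref{eq:increment} so are the dual steps. By the dual update and~\eqref{eq:opt},
\[
    r_i(x^k)=\frac{\lambda_i^k-\lambda_i^{k-1}}{\rho_i}\to0,\qquad
    \nabla_{x_i}L(x^k,\lambda^k)
    =-\frac{\Delta_i^k}{\eta_i}-\nabla\varphi(x_i^k)^T\rho_i\Delta_{i+1}^k\to0,
\]
and continuity gives (b). Finally,
\[
    \frac k2\min_{1\le j\le k}a_{j+1}\le\sum_{j>k/2}a_{j+1}\to0 .
\]
Summability also forces $\liminf_k k\,a_{k+1}=0$. By (a), a subsequence that attains
this limit has a further subsequence on which $(x^k,\lambda^k)$ converges. This
proves (c).
\end{proof}

\textbf{Choosing the parameters.}
The hypotheses can be met for any $\eta$ and $\lambda^0$. Generate a feasible $x^0$ by
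running the dynamics, and take any $M>0$. Then $S$ and its constants do not depend on
$\rho$. Let $C_{j,i}$ be either $A_{j,i}+B_{j,i}$ or~\eqref{eq:LY}. The only penalties
that occur in $R_i$ and $C_{j,i}$ are $\rho_{i+1},\ldots,\rho_{n-1}$, so we can pick, in
the order $i=n-1,\ldots,0$,
\[
    \rho_i>\max\Big\{2\rho_i^0,\ R_i^2,\ 8n^2\max_{i\le j\le n-1}\eta_{j+1}C_{j,i}^2\Big\}.
\]
Each of the at most $n$ terms subtracted in $c_i$ is then less than $1/(4n\eta_i)$,
and~\eqref{eq:param} holds.

\subsection{Generalization and discussion}

\textbf{Relation to the original statement.}
With the choice~\eqref{eq:LY}, the hypotheses of Theorem~\ref{thm:main} and the weights
$c_i,\tilde c_i$ are exactly those of Lemma~3.3 and Theorem~3.4 in~\cite{liyuan}. (The
constants $\tilde C_{j,i}$ used there equal $B_{j,i}$.) Parts (b) and (c) contain their
Theorem~3.4 and the KKT property, and (a) is the boundedness assertion of their
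Lemma~3.3.\footnote{The multiplier bound in that lemma is printed without the factor
$M_f$. We read this as a misprint, since the factor appears in their Lemma~3.1, from
which the bound is derived.} In both papers the rate concerns squared steps, not the
distance to a limit. Their Lemma~3.3 also asserts that
$E(k)=\ell_k+\sum_i\norm{\Delta_i^k}^2/(4\eta_i)$ satisfies
\[
    E(k+1)-E(k)\le-\sum_{i=0}^n\big(c_i\norm{\Delta_i^{k+1}}^2
    +\tilde c_i\norm{\Delta_i^k}^2\big),\qquad k\ge1.
\]
We did not need this, but it is the sum of~\eqref{eq:descent} and~\eqref{eq:increment}.
Taking $C_{j,i}=A_{j,i}+B_{j,i}$ shows that the factors $2j-2i\pm1$ in~\eqref{eq:LY},
which come from nesting two recursions, can be dropped.

\textbf{A variant without diameters.}
The adjoint state also removes the diameters $D_i$ from the parameter conditions, at the
price of a higher level set. Precisely, Theorem~\ref{thm:main} stays true with $P_i$ in
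place of $R_i$ in~\eqref{eq:param}, if the numbers $5$ and $3$ in~\eqref{eq:alpha} are
replaced by $9$ and $6$. To see this, put
\[
    W_k=\ell_k+2\norm{\lambda^k-p(x^k)}_*^2,
\]
which resembles the exact augmented Lagrangian of Di Pillo and Grippo~\cite{dipillo}. Now
$\norm{p(y)}_*^2\le n$ on $S$, and~\eqref{eq:start} becomes
$\ell_0+4\norm{\lambda^0}_*^2+6n\le\bar\alpha$. So $x^0\in S$ and
$W_0+2n\le\bar\alpha$. If $x^k\in S$ and $W_k+2n\le\bar\alpha$, then~\eqref{eq:level}
gives $Q(x^{k+1})\le W_k+2n$, so $x^{k+1}\in S$. By~\eqref{eq:descent}
and~\eqref{eq:two},
\[
    W_{k+1}-W_k\le2\norm{\lambda^{k+1}-p(x^k)}_*^2+2\norm{\lambda^{k+1}-p(x^{k+1})}_*^2
    -\sum_{i=0}^n\frac{\norm{\Delta_i^{k+1}}^2}{2\eta_i}\le-a_{k+1}.
\]
By induction, all iterates lie in $S$ and
$Q(x^{N+1})+\sum_{k=1}^Na_k\le W_0+2n\le\bar\alpha$ for every $N$. Parts (a)--(c) follow
as before.

\section{Conclusion}\label{sec:conclusion}

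The multipliers of the proximal ADMM solve the adjoint equation up to an error of the
size of the last primal step. This fact, combined with the descent built into the
method, proves the theorem of Li and Yuan under its original hypotheses and with its
original constants. The conditions~\eqref{eq:param} remain conservative: they force
$\rho_i$ to be at least of order $\rho_{i+1}^2$, whereas the experiments
in~\cite{liyuan} use small equal penalties. Our argument does not cover that regime.

\end{document}
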